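# Revert Bounds for the Analysis of Stateful Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety of networks with stateful middleboxes is undecidable, and it is EXPSPACE-complete when packet order is ignored. Alpernas et al. obtained an efficient sound analysis by also letting middleboxes revert to their initial states. An alarm is then justified by a run with reverts, but their number is not limited.

We ask how many reverts an efficient analysis must be allowed. For networks of size $n$ whose middleboxes are given by transition tables, Cartesian abstraction needs at most $2^n$. We prove, with no complexity assumption, that this is nearly optimal. For some constant $C$, every sound polynomial-time analysis raises alarms on networks that remain safe under reordering and $2^{n/(\log n)^C}$ reverts. Unless P = NP, the same holds for $2^{\Omega(n)}$ reverts.

When the number of stateful middleboxes is fixed, exact verification is still EXPSPACE-hard. For this case we give a sound polynomial-time analysis whose alarms need only polynomially many reverts.

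## 1 Introduction

Firewalls, caches and load balancers forward packets according to the traffic they have already seen. Deciding whether a network of such *middleboxes* can violate isolation is undecidable over FIFO channels and EXPSPACE-complete over unordered ones [2]. Alpernas et al. [1] observed that the problem becomes much easier if middleboxes may also *revert* to their initial states. It then suffices to record which states each middlebox can reach and which packets each channel can carry. Reverts model hardware failures, so every alarm of this Cartesian abstraction is explained by some failure scenario.

The scenario can be far-fetched. Consider a middlebox that lets one packet through and then closes. It is followed by $L$ middleboxes that each forward every second packet, and then by a protected host. The abstraction reports a violation, but producing one takes $2^L-1$ failures. Simple counting would dismiss this alarm, so one may hope for an efficient analysis whose alarms always need few failures.

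***Revert Bounds.*** An analysis has *revert bound* $K(n)$ if each of its alarms on a network of size $n$ is witnessed by an unordered run with at most $K(n)$ reverts. The precision guarantee of [1] corresponds to $K=\infty$, and the hardness result of [2] to $K=0$. We study the range in between.

Throughout, middleboxes are given by transition tables. Tables can be written as middlebox programs with linear overhead [2, Lem. 1], so our lower bounds also apply to programs. Our upper bounds are in terms of the tables, which can be exponentially larger than programs.

***Our approach.*** The classical hardness proof for unordered systems [12] relies on counters whose sum is known exactly, and one revert can destroy that invariant. We replace exact counts by *prices*. In our networks, cheating gains only the worth of the packets in certain small buffers, and each opportunity to cheat must be paid for. This gives doubly exponential counting that tolerates exponentially many reverts.

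The construction needs many stateful middleboxes. When there are few, we describe runs by a linear program whose solutions can be executed with a polynomial reserve of spare packets.

Our results are as follows.

- For every fixed $0<\varepsilon<1$, it is EXPTIME-hard to distinguish unsafe networks from networks that are safe under $2^{n^{1-\varepsilon}}$ reverts. Unconditionally, no sound polynomial-time analysis has revert bound $2^{n/(\log n)^C}$, for some constant $C$ (Thm. 1).
- Unless P = NP, the best revert bound in polynomial time is $2^{\Theta(n)}$, even for two-state middleboxes (Prop. 1 and Thm. 2).
- With $c\ge1$ stateful middleboxes, there is a sound analysis whose running time and revert bound are both $n^{O(c)}$ (Thm. 3).
- Under the Exponential Time Hypothesis (ETH), the exponent of that running time cannot be made $o(c)$. Achieving revert bound $n^{1-\varepsilon}$ is EXPSPACE-hard already for $c=1$ (Thm. 2).

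Proofs appear in App. A.

## 2 Network Semantics

We use the networks of [1]. Hosts and middleboxes are connected by unbounded channels, which are initially empty. A host may send packets from a given set at any time. A middlebox is a finite nondeterministic transducer. Each of its transitions reads one packet from an ingress channel, sends a list of packets, and either moves to a next state or *aborts*.

A middlebox is *stateful* if it has more than one state, not counting the error state. The *size* $n$ counts nodes, channels, states, transitions, and the packets listed in outputs and host sets.

***Safety.*** A network is *unsafe* if some middlebox can abort when channels are FIFO and nothing reverts. In the *unordered reverting* semantics, any pending packet may be read, and a *revert* step returns one middlebox to its initial state without changing the channels. A network is *$K$-safe* if no run of this semantics with at most $K$ reverts aborts.

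**Definition 1 (Revert Bound).** An *analysis* is a deterministic algorithm that answers "safe" or "alarm" on each network. It is *sound* if it raises an alarm on every unsafe network. It has *revert bound* $K(n)$ if it answers "safe" on every $K(n)$-safe network of size $n$.

***Cartesian Abstraction.*** The network-level abstraction of [1] assigns a set of states to each middlebox and a set of packets to each channel. It starts from the initial states and closes these sets under host and middlebox transitions. It is sound and runs in polynomial time. (The further middlebox-level abstraction of [1] plays no role here.) Counting the reverts in the sticky packets argument of [1] gives our baseline.

**Proposition 1.** *The network-level Cartesian abstraction has revert bound $2^n$.*

## 3 Lower Bounds for Reverting Networks

**Theorem 1.**

1. *For every fixed $0<\varepsilon<1$, it is EXPTIME-hard to distinguish unsafe networks from $2^{n^{1-\varepsilon}}$-safe networks.*
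2. *There is a constant $C$ such that no sound polynomial-time analysis has revert bound $2^{n/(\log n)^C}$.*

We first define an intermediate language (Sec. 3.1) and a gadget that applies a set of rules over exponentially many periods (Sec. 3.2). We use the gadget to handle very large numbers (Sec. 3.3), and then again for the reduction itself (Sec. 3.4).

### 3.1 Rule Systems

A *rule system* has *places* that hold tokens, an initial marking, and Boolean *modes* that are initially 0. A rule $u\to v$ removes a nonempty multiset $u$ of tokens and adds a multiset $v$. It may be attached to one mode, in which case it requires a given value of that mode and may change it. Tokens may also be lost at any time. The system *aborts* when a special place $\mathit{err}$ receives a token.

A *fault* either sets one mode to 0 or adds a copy of the initial marking. The multiplicities in the rules and the initial marking are the *weights*. The *size* of the system is the number of places, rules and nonzero weights.

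**Lemma 1 (Compilation).** *A rule system of size $s$, with $k$ modes and weights below $2^w$, can be compiled in polynomial time into a network of size $n$ with $k+2$ stateful middleboxes, where $w\le n=O(sw)$. If the system can abort without faults, the network is unsafe. If the system cannot abort with at most $K$ faults, the network is $K$-safe.*

***Bounded Places.*** To *bound* a place $p$, we add a place $\bar p$. Every rule takes from $\bar p$ as many tokens as it adds to $p$, and adds to $\bar p$ as many as it takes from $p$. An extra rule $p\to\bar p$ discards a token. Thus $p$ never holds more than its *supply*, the total given to $p$ and $\bar p$ by the initial marking, by faults, and by any rules that we introduce to feed $\bar p$.

### 3.2 Towers

Fix a finite set of *goods* and a set of *recipes* $u\to v$, where $u$ and $v$ are multisets of goods. A *tower* of height $h$ has levels $0,\dots,h$. Level $j$ has families of places $X_j$ and $Y_j$, each with one place per good. For $j\ge1$ it also has such a family $Z_j$ and a mode $\mu_j$.

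Each recipe is a rule that takes $u$ from $X_0$ and adds $v$ to $Y_0$. Level $j\ge1$ has rules that move a single token without changing its good:

$$\mu_j=0:\quad X_j\to X_{j-1},\quad Y_{j-1}\to Z_j;\qquad\qquad \mu_j=1:\quad Z_j\to X_{j-1},\quad Y_{j-1}\to Y_j .$$

Two *switching* rules change $\mu_j$, one in each direction, for a fee specified later. In the intended use, level $j$ sends its input through level $j-1$ twice, and so applies the recipes for $2^j$ periods.

***Prices.*** Nonnegative price vectors $\pi_0,\dots,\pi_{2^h}$ on the goods are *admissible* if $\pi_{t-1}\cdot u\ge\pi_t\cdot v$ for all recipes and all $t\ge1$. Given the current modes, let $\tau_j=\sum_{i>j}\mu_i2^{i-1}$. We price the tokens in $X_j$, $Z_j$ and $Y_j$ by

$$\pi_{\tau_j},\qquad \pi_{\tau_j+2^{j-1}},\qquad \pi_{\tau_j+2^j},$$

respectively. The *worth* of a collection of tokens is their total price. Since $\tau_{j-1}=\tau_j+\mu_j2^{j-1}$, the following is immediate.

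**Lemma 2.** *Under admissible prices, moves preserve worth and recipes do not increase it. A change of $\mu_j$ reprices only the levels below $j$.*

### 3.3 Gears

Fix integers $K\ge0$, $h\ge1$ and $\rho\ge2$, and an even integer $F\ge\max\{\rho,\,2^{h+4},\,6(K+1)\}$. Put

$$W_j=\rho^{2^j},\qquad A_j=F^{2j+1},\qquad \varphi_j=F^{2j},\qquad \sigma=F^{2h+2}.$$

A *gear* is a tower of height at most $h$ with one good and one recipe. There are two kinds.

- A *multiplier* has recipe $1\to\rho$ and prices $\pi_t=\rho^{-t}$. We write $E_j=X_j$.
- A *divider* has recipe $\rho\to1$ and prices $\pi_t=\rho^{t}$. We write $E_j=Y_j$.

The current price of a token in $E_j$ is the *unit* of level $j$. No token at level $j$ or below is worth more than this unit. A token in $Z_j$ is worth $1/W_{j-1}$ units, and a token in the remaining place of level $j$ is worth $1/W_j$ units. The prices at the top level never change.

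We complete the gears as follows.

1. Switching $\mu_j$ costs $\varphi_j$ tokens from $E_j$.
2. All $X_j,Y_j,Z_j$ are bounded. For $j\ge1$, the place $E_j$ starts with a *reserve* of $2\varphi_j$ tokens. The others start empty. Initially $X_j+\bar X_j=Y_j+\bar Y_j=A_j$ and $\bar Z_j=0$.
3. One rule moves a token from an input place into the top $X$. Another takes a token from the top $Y$ and *delivers* it.
4. For $1\le j\le h$ there is an auxiliary multiplier $G_{j-1}$ of height $j-1$, with $2A_j$ tokens in its input place. Each token it delivers adds one token to $\bar Z_j$ in every gear of height at least $j$, including the auxiliary ones.

**Lemma 3 (Gears).** *Consider a gear of height $i$, and measure worth in units of level $i$.*

1. *Without faults, after suitable runs of $G_0,\dots,G_{i-1}$, the gear can take in worth $A_i$ and deliver worth at least $A_i/2$, any number of times.*
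2. *In every run with at most $K$ faults, the worth delivered exceeds the worth taken in by at most $(K+1)A_i$.*

A *source* of value $W=W_h$ is a multiplier of height $h$ with $A_h$ tokens in its input place. A *test* of value $W$ is a divider of height $h$, together with a rule that turns $\sigma/2$ delivered tokens into a token in $\mathit{err}$. Each has its own auxiliary multipliers, so it has size $O(h^2)$ and weights at most $\sigma$.

**Lemma 4 (Sources and Tests).** *A source can deliver $W$ tokens without faults, and delivers at most $\sigma W$ with at most $K$ faults. A test can abort without faults if it is given $\sigma W$ tokens. With at most $K$ faults, it cannot abort unless it takes in at least $W$ tokens.*

### 3.4 The Reduction

We reduce from finite-horizon synchronized reachability in Markov decision processes. An instance lists a rational distribution $P(s,a,\cdot)$ for every state $s$ and action $a$. It also gives states $s_0,s_*$, an action $a_0$, and a horizon $H\ge2$ in binary. Let $V_0$ be the indicator function of $s_*$, and put

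$$Q_t(s,a)=\sum_{s'}P(s,a,s')V_{t-1}(s'),\qquad V_t(s)=\max_aQ_t(s,a).$$

The instance is *positive* if $Q_H(s_0,a_0)=V_H(s_0)$. Balaji et al. proved that deciding this is EXPTIME-hard [3, Prop. 6 and Thms. 4, 5, 7].

***Recipes.*** Let $D\ge2$ be a common denominator of the probabilities, and put $T=H-1$ and $\Lambda=D^{T+2}$. There is a good $[s]$ for each state and a good $[s,a]$ for each state and action. The recipes are

$$\text{(R1)}\quad D[s]\to\sum_{s'}D\,P(s,a,s')\,[s']\qquad\text{for each }s,a,$$

$$\text{(R2)}\quad \sum_aD[s,a]\to\sum_{s',a}D\,P(s',a,s)\,[s',a]\qquad\text{for each }s.$$

Define

$$B=\sum_sP(s_0,a_0,s)[s]+\sum_{s,a}(1-Q_1(s,a))[s,a],$$

and call $\Lambda B$ a *lot*. The two *closing rules* are

$$D[s_*]\to DB+\mathit{credit},\qquad\qquad \sum_aD[s_0,a]\to DB+\mathit{credit}.$$

**Lemma 5.**

1. *If the instance is positive, then $T$ periods of recipes followed by closing rules turn a lot into a lot and at least one credit. Each period uses only the output of the previous one, and its input and output contain at most $\Lambda$ tokens of each good.*
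2. *Otherwise there are admissible prices $\pi_0,\dots,\pi_T$ with entries in $[0,1]$ such that $\pi_0\cdot B\le1$ and each closing rule loses worth at least $1/\Lambda$. Here its input is priced by $\pi_T$ and its output by $\pi_0$.*

***The Rule System.*** Let the instance have length $\ell$, which we assume is sufficiently large. Given an integer $\kappa$ with $\ell^2\le\kappa\le2^\ell$, put

$$K=2^\kappa,\quad F=2^{\kappa+4},\quad h=2\ell,\quad \Delta=2^{2^h},\quad R=\Delta^9,\quad m=\lfloor\log_2T\rfloor .$$

Taking $\rho=2^i$ gives sources and tests of value $\Delta^i$ for all $1\le i\le9m+9$.

Write $T$ as a sum of distinct powers $2^i$. For each summand, take a tower of height $i$ with recipes (R1) and (R2). Identify the top $Y$ of each tower with the top $X$ of the next. The closing rules lead from the last tower back to the first, forming a ring. We add the following.

1. Each place at a level $j$ below the top of its tower is bounded, and is supplied by its own source of value $\Delta R^j$. Top-level places are unbounded.
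2. Switching a mode $\mu_j$ of the ring costs one *ticket*. Each such mode has its own source of tickets, of value $\Delta R^{m+1-j}$.
3. A source of value $\Delta R^m$ delivers *seeds*. A rule turns one seed into $DB$ at the entrance of the first tower.
4. Credits are fed to a test of value $\Delta^8R^m$.

**Lemma 6 (Reduction).** *The network compiled from this system can be built in time polynomial in $\ell$ and $\kappa$. It has size $n$ with $\kappa\le n=O(\ell^6\kappa)$, and it has $O(\ell^5)$ stateful middleboxes. It is unsafe if the instance is positive, and $2^\kappa$-safe otherwise.*

Thm. 1 follows by choosing $\kappa$.

### 3.5 Restricted Networks

Simpler constructions remove the logarithmic factor under standard assumptions. They also limit what is possible with few stateful middleboxes.

**Theorem 2.** *There is a constant $\delta>0$ such that the following hold.*

1. *Unless P = NP, no sound polynomial-time analysis has revert bound $2^{\delta n}$, even on networks whose middleboxes have at most two states.*
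2. *Under ETH, no sound analysis with revert bound $2^{\delta n}$ runs in time $f(c)\,n^{o(c)}$, where $c$ is the number of stateful middleboxes and $f$ is computable.*
3. *For every fixed $0<\varepsilon<1$, it is EXPSPACE-hard to distinguish unsafe networks from $n^{1-\varepsilon}$-safe networks, even with one stateful middlebox.*

## 4 Abstract Interpretation for Few Stateful Middleboxes

We now consider networks with $c\ge1$ stateful middleboxes and any number of stateless ones. Cartesian abstraction records whether a packet can appear on a channel. Our analysis also estimates how many copies can be collected per restart of the middleboxes.

### 4.1 The Analysis

***Counter Graph.*** There is a *counter* for each pair of a channel and a packet that can be sent or read on it, and one further counter $\mathit{err}$. The vertices are the tuples of states of the stateful middleboxes, together with a new vertex $\bot$.

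Each host send and each middlebox transition gives an edge at every tuple where it applies. An edge $e$ has an effect $\delta_q(e)$ on each counter $q$, and it *reads* at most one counter. An aborting transition is a loop that increments $\mathit{err}$. We add three kinds of edges that read nothing:

- a *start* edge from $\bot$ to the initial tuple, with no effect;
- a *return* edge from every tuple to $\bot$, with no effect;
- for each counter, a *withdrawal* loop at $\bot$ that decrements it.

Let $N=n^{O(c)}$, with $N\ge2$, bound the numbers of vertices, edges and counters, and all $|\delta_q(e)|$.

***Balanced Circulations.*** A *circulation* is a nonnegative real vector $x$ on the edges that conserves flow at each vertex. For a set $U$ of vertices, let $\mathrm{in}(x,U)$ be the flow entering $U$ from outside. Let $\delta_q(x,U)$ be the sum of $x_e\delta_q(e)$ over the edges with tail in $U$.

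**Definition 2.** A circulation $x$ is *$\beta$-balanced* if $\delta_q(x,U)\ge-\beta_q\,\mathrm{in}(x,U)$ for all $U$ and $q$.

In words, each visit to $U$ may consume on average at most $\beta_q$ more packets than it produces.

***Abstract Domain and Transformer.*** An abstract element is a vector $b$ of natural numbers indexed by the counters. Put $\beta(b)_q=2b_q+N+1$.

**Definition 3.** A *plan* for $b$ and a counter $p$ is a $\beta(b)$-balanced circulation with

- flow 1 on the start edge,
- flow at least $2b_p+1$ on the withdrawal loop of $p$, and
- flow 0 on every edge that reads a counter $q$ with $b_q=0$.

Let $\Gamma=N^{(2N+4)(N+1)}$. The analysis starts from $b=0$. While some counter $p$ with $b_p<\Gamma^N$ has a plan, it picks one such $p$ and sets $b_p:=2b_p+1$. It raises an alarm if it ends with $b_{\mathit{err}}>0$.

***Complexity.*** There are at most $J=N\lceil N\log_2\Gamma+1\rceil=N^{O(1)}$ iterations.

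To test for a plan we use Gale's theorem [9]. It states that a capacitated graph has a flow whose net inflow at each vertex is at least a prescribed real demand if and only if the demand of every vertex set is at most the capacity entering it. Hence $x$ is $\beta$-balanced if and only if, for each $q$, there is a flow $0\le y\le\beta_qx$ with net inflow at least $-\delta_q(x,\{v\})$ at each vertex $v$. The existence of a plan is therefore a linear program of size $N^{O(1)}$.

### 4.2 Soundness and Precision

Precision rests on the fact that a balanced circulation can be executed with a small deficit, however large its flows are.

**Lemma 7 (Rounding).** *Let $x$ be a $\beta$-balanced circulation with flow 1 on the start edge, where all $\beta_q\ge1$. For every integer $r\ge1$ there is a walk from $\bot$, within the support of $x$, that takes the start edge $r$ times and each withdrawal loop $e$ at least $(r-1)x_e$ times. Every prefix of the walk has effect at least $-2N^2\beta_q$ on each counter $q$.*

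For soundness we must justify stopping at exponential estimates, although a violation may need doubly exponentially many packets. Call the linear forms $x_e$, $\mathrm{in}(x,U)$, $\delta_q(x,U)$ and $-\delta_q(x,U)$ *basic*.

**Lemma 8 (Compression).** *For every circulation $x$ and every $L\ge1$ there is a circulation $x'$ such that, for all basic forms $f,g$ that are nonnegative at $x$:*

1. $\min\{f(x),2L\}\le f(x')\le\min\{f(x),\Gamma L\}$;
2. *if $\beta\ge0$ and $f(x)\le\beta g(x)$, then $f(x')\le(\beta+1)g(x')$.*

**Theorem 3.** *On networks with $c\ge1$ stateful middleboxes, the analysis runs in time $n^{O(c)}$ and has revert bound $n^{O(c)}$. It raises an alarm on every network that is not 0-safe, and so it is sound.*

This also shows that EXPTIME is the exact complexity of the regime used in Lem. 6.

**Corollary 1.** *Fix $0<\alpha<\alpha'<1$. Among networks with at most $n^\alpha$ stateful middleboxes, distinguishing unsafe networks from $2^{n^{\alpha'}}$-safe networks is EXPTIME-complete.*

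## 5 Concluding Remarks and Related Work

Measured by the failures needed to explain an alarm, Cartesian abstraction is close to optimal among polynomial-time analyses. It can be improved exponentially when the number of stateful middleboxes is fixed. The polynomials in Thm. 3 have large degree, and the analysis has not been implemented. We do not know whether large polynomial revert bounds remain EXPSPACE-hard to achieve on unrestricted networks.

***Stateful Network Verification.*** The model, the reverting semantics and the argument behind Prop. 1 are from [1]. The coNP lower bound given there concerns succinct middleboxes and unlimited reverts. Varghese and Jayaram [14] showed earlier that crashes without stable storage can drive protocols over unreliable links into arbitrary combinations of local states. We know of no earlier bounds on the number of reverts that an efficient analysis needs.

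***Relaxations of Petri Nets.*** Continuous reachability is decidable in polynomial time [7] and is used to prune coverability searches [5]. The closest precision guarantee that we know is the Scaling Lemma of [4], which realizes a continuous run after an exponential scaling of the markings. Thm. 3 gives a polynomial guarantee, in terms of restarts, for systems with control states. Zuleger [15] uses linear programs over nested cycles in such systems to determine asymptotic growth.

***Counting and Rounding.*** Repeated squaring and complementary places go back to Lipton [12]. Using one lower level for both halves of a computation is the recursion of Savitch's theorem. Gears were suggested by the doubly exponential solutions of integer programs of small treedepth [11]. Lem. 7 uses a rotor walk [10], and Lem. 8 is in the spirit of Frank and Tardos [8]. The division of counters into small and large ones follows Rackoff [13].

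## A Proofs

**Proof of Prop. 1.** The abstraction discovers middlebox transitions $t_1,t_2,\dots$. The source state of $t_i$ is initial or is the target of an earlier transition. Its input is sent by a host or by an earlier transition.

We claim that from any configuration there is a run with at most $2^i$ reverts that reads only packets sent during that run, and that ends with $t_i$ or aborts earlier. First obtain the input of $t_i$, from a host or by the run for an earlier transition, and leave it pending. Then reach the source state of $t_i$, by one revert or by the run for an earlier transition. Each part costs at most $2^{i-1}$ reverts, and now $t_i$ can fire. There are at most $n$ transitions. ∎

### A.1 Lower Bounds

All networks in this subsection use a single kind of packet, so FIFO and unordered channels behave alike. A *bag* is a pair of stateless middleboxes. The first merges the packets sent by the bag's writers, and the second passes each packet to any one of its readers. The size of a bag is linear in the number of its writers and readers.

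**Proof of Lem. 1.** For each place $p$ and each $0\le i<w$, take a bag. The packets on its channels are *coins* of value $2^i$ in $p$.

Each mode is stored in one middlebox, which executes the rules attached to it. To execute $u\to v$, this middlebox reads the coins in the binary expansion of $u$ one at a time. On reading the last one, it sends the coins of $v$ and updates the mode. One further middlebox executes the unattached rules in the same way. It also exchanges two coins of value $2^i$ for one of value $2^{i+1}$ in the same place, and conversely. A two-state middlebox sends the initial marking on receiving a host packet, and then stops. A stateless middlebox aborts on a coin from $\mathit{err}$. The size bounds follow.

The network follows a faultless run of the system by making change before each rule and leaving lost tokens unread.

Conversely, consider a run of the network. Count the coins read by an unfinished rule or exchange as still present. Then every completed rule is a legal step of the system. Reverting a middlebox that executes rules loses its unfinished coins and sets at most one mode to 0. Every repeated sending of the initial marking needs a revert of its sender. So each revert accounts for at most one fault. ∎

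**Proof of Lem. 3(1).** We use induction on the height of the gear. For $j\le i$, the multiplier $G_{j-1}$ has $2A_j=2F^2A_{j-1}$ input tokens, so it can supply at least $A_jW_{j-1}$ tokens to $\bar Z_j$. Run these multipliers first, in increasing order of height.

Put $\varepsilon_j=4(2^j-1)/F\le1/4$. For each $j\le i$ we construct a *batch* of level $j$. It takes in worth $A_j$ and gives out worth between $(1-\varepsilon_j)A_j$ and $A_j$, in units of level $j$. It leaves the levels up to $j$ as it found them, and it changes no higher mode. Input tokens are fetched one at a time when needed, and output tokens are passed on at once.

A batch of level 0 applies the recipe $A_0$ times. A batch of level $j\ge1$ proceeds as follows.

1. Send the input through as many complete batches of level $j-1$ as possible, and collect their output in $Z_j$. Discard the remaining input and switch $\mu_j$ to 1.
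2. Treat the content of $Z_j$ in the same way, and switch $\mu_j$ back to 0.

The two fees are paid from the reserve. To refill it, a multiplier sets aside $2\varphi_j$ input tokens, and a divider holds back $2\varphi_j$ output tokens.

In each pass, the discarded remainder is worth at most $A_{j-1}$, and the lower batches lose at most $\varepsilon_{j-1}A_j$. The total loss is at most

$$2\varphi_j+2A_{j-1}+2\varepsilon_{j-1}A_j\le(4/F+2\varepsilon_{j-1})A_j=\varepsilon_jA_j .$$

The bounds on places are respected. The places $X_0,Y_0$ hold at most $\rho\le A_0$ tokens. For $j\ge1$, the places $X_j,Y_j$ hold at most $4\varphi_j+1\le A_j$ tokens, and $Z_j$ holds at most $A_jW_{j-1}$. ∎

**Proof of Lem. 3(2).** Again we use induction on the height. Put $k=K+1$. The supplies of $X_j$ and $Y_j$ are at most $kA_j$ each. The multiplier $G_{j-1}$ takes in at most $2kA_j$ tokens, so by induction the supply of $Z_j$ is at most

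$$(2kA_j+kA_{j-1})W_{j-1}\le3kA_jW_{j-1}.$$

Thus level $j$ is always worth at most $5kA_j$ of its own units. Lower levels have no larger units. So the levels up to $j$ are together worth at most

$$5kA_j(1+F^{-2}+F^{-4}+\cdots)\le6kA_j\le\varphi_{j+1}$$

units of level $j$.

By Lem. 2, a change of $\mu_j$ therefore raises the worth of the gear by at most $\varphi_j$ units of level $j$. A switching rule removes that much as its fee, so it gains nothing.

Now measure in units of level $i$. A fault that changes a mode gains at most $\varphi_i\le A_i$. The initial marking, and each copy added by a fault, contributes reserves worth at most $\sum_{j=1}^i2\varphi_j\le A_i$. Apart from input, the total gain is at most $kA_i$. The worth left in the gear is nonnegative, and the claim follows. ∎

**Proof of Lem. 4.** By Lem. 3, a source can deliver at least $A_hW/2\ge W$ tokens. With $K$ faults it takes in at most $(K+1)A_h$ tokens, so it delivers at most $2(K+1)A_hW\le\sigma W$.

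For a test, $\sigma W$ tokens are worth $FA_h$ and so yield at least $\sigma/2$ delivered tokens. With $K$ faults, delivering $\sigma/2$ tokens requires input worth at least $\sigma/2-(K+1)A_h\ge\sigma/3\ge1$. That is at least $W$ tokens. ∎

**Proof of Lem. 5.** (1) In period $t$, apply (R1) to all tokens $[s]$, using an action that maximizes $Q_{T+1-t}(s,\cdot)$. Apply (R2) as often as possible, and discard the leftovers. After $t$ periods all amounts are multiples of $D^{T+1-t}$, so no rounding occurs.

The goods $[s]$ always total $\Lambda$. At the end, the amount of $[s_*]$ is

$$\Lambda\sum_sP(s_0,a_0,s)V_T(s)=\Lambda Q_H(s_0,a_0).$$

Suppose that before period $t$ the amount of each $[s,a]$ is $\Lambda(1-Q_t(s,a))$, as it is for $t=1$. The minimum over $a$ is $\Lambda(1-V_t(s))$. Hence (R2) produces $\Lambda(1-Q_{t+1}(s',a))$ tokens of each $[s',a]$.

The closing rules can therefore be applied

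$$(\Lambda/D)\bigl(Q_H(s_0,a_0)+1-V_H(s_0)\bigr)=\Lambda/D$$

times in total, which restores the lot.

(2) Fix an optimal policy for horizon $H$ from $s_0$. Let $\pi_t[s]=V_{T-t}(s)$. Let $\pi_t[s,a]$ be the probability that after $T-t$ steps the policy is in $s$ and chooses $a$.

The recurrence for $V$ gives admissibility for (R1). For (R2) in period $t$, both sides are worth $D$ times the probability of being in $s$ after $T-t+1$ steps.

Under $\pi_T$, the input of either closing rule is worth $D$. Moreover,

$$\pi_0\cdot B=Q_H(s_0,a_0)+1-V_H(s_0)\le1-D^{-H},$$

because $Q_H(s_0,a_0)<V_H(s_0)$ and both are multiples of $D^{-H}$. So a closing rule loses at least $D^{1-H}\ge1/\Lambda$. ∎

**Proof of Lem. 6.** There are $O(\ell)$ towers, each with $O(\ell)$ levels and $O(\ell)$ goods. This gives $O(\ell^3)$ sources, each of size $O(\ell^2)$. We can take $\log D=O(\ell)$, so all weights have $O(\ell\kappa)$ bits. Lem. 1 gives the size bounds.

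Since $\log_2\Delta=2^{2\ell}$, for large $\ell$ each of $\Lambda$, $\sigma$, $K$, $2^m$, the number of places and twice the number of modes is at most $\Delta$.

*Positive instances.* Run all sources, and turn seeds into $R^m$ lots. A *round* of level $j$ takes $R^j$ lots from $X_j$ to $Y_j$, advancing them by $2^j$ periods of the process in Lem. 5(1). At level 0 it applies the recipes. At level $j\ge1$ it consists of $R$ rounds of level $j-1$, a switch, $R$ more rounds and a switch back. A bounded place at level $j$ then holds at most $\Lambda R^j\le\Delta R^j$ tokens.

Send the $R^m$ lots around the ring $R$ times. A tower of height $i$ performs $R^{m+1-i}$ rounds at its top level, and hence $2^{i-j}R^{m+1-j}$ rounds at level $j$. Its mode $\mu_j$ needs at most $2^mR^{m+1-j}$ tickets, which are available. We obtain at least $R^{m+1}\ge\sigma\Delta^8R^m$ credits, so the test can abort.

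*Negative instances.* Consider a run with at most $K$ faults. Price each tower by its own segment of the sequence in Lem. 5(2). Shared places then receive consistent prices. The ring starts empty and is disjoint from the initial marking. So its worth can increase only through seeds and changes of modes.

By Lem. 4, each source delivers at most $\Delta$ times its value. Seeds therefore contribute worth at most $D\Delta^2R^m\le\Delta^3R^m$.

The levels below $j$ of a tower hold at most $\Delta^3R^{j-1}$ tokens, each of price at most 1. Its mode $\mu_j$ changes at most

$$\Delta^2R^{m+1-j}+K\le2\Delta^2R^{m+1-j}$$

times. So each mode contributes at most $2\Delta^5R^m$, and all modes together contribute at most $\Delta^6R^m$.

Each credit loses worth at least $1/\Delta$. Hence there are at most $2\Delta^7R^m<\Delta^8R^m$ credits, and the test cannot abort. Lem. 1 transfers both conclusions to the network. ∎

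**Proof of Thm. 1.** (1) Take $\kappa=\ell^{\lceil7/\varepsilon\rceil}$ in Lem. 6. The reduction takes polynomial time, and $n^{1-\varepsilon}=O(\ell^6\kappa^{1-\varepsilon})$ is at most $\kappa$ for large $\ell$.

(2) By EXPTIME-hardness and the time hierarchy theorem, there is $0<\eta<1$ such that positive instances cannot be recognized in time $O(2^{\ell^\eta})$. Take $\kappa=2^{\lceil\ell^{\eta/2}\rceil}$ and $C=14/\eta$. Since $n\ge\kappa$, we have $(\log_2 n)^C\ge\ell^7$. So $n/(\log_2 n)^C\le\kappa$ for large $\ell$. A sound polynomial-time analysis with the stated revert bound would then recognize positive instances in time $2^{O(\ell^{\eta/2})}$, a contradiction. ∎

**Proof of Thm. 2(1) and (2).** Consider a conjunction of clauses over $k$ variables with values in $\{1,\dots,r\}$. Each clause is a disjunction of literals $x_i=v$. Let $\ell$ be $kr$ plus the total length of the clauses. We build the following network.

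- Each variable is a middlebox whose state is its value, initially 1. On a host packet it may advance from $v$ to $v+1$.
- Each clause has a bag. A variable whose current value satisfies a clause may move a packet from that clause's bag to the next bag.
- After the last clause, a stateless middlebox returns the packet to the first bag and also emits a credit.
- A two-state middlebox puts one packet into the first bag and then stops.
- Credits pass through $\ell$ two-state middleboxes, each forwarding every second packet. A packet that leaves the last of them causes an abort.

The size is $O(\ell)$. If the formula is satisfiable, set the variables accordingly and send the packet around $2^\ell$ times. So the network is unsafe.

Suppose the formula is unsatisfiable, and consider a run with at most $K$ reverts. At most $K+1$ packets circulate. The run splits into at most $\ell(K+1)$ intervals in which the assignment is constant. In each interval some clause is false, so each circulating packet earns at most one credit. There are thus at most $\ell(K+1)^2$ credits. An abort needs $2^\ell$ credits, since reverts in the final chain only lose packets. For large $\ell$ the network is therefore $2^{\ell/3}$-safe, and hence $2^{\delta n}$-safe for an absolute constant $\delta>0$.

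Taking $r=2$ gives a reduction from SAT, which proves (1).

For (2), let the $k$ variables range over the vertices of a graph. For each vertex, add a clause saying that some variable lies in its closed neighbourhood. Perform all the halvings in one middlebox, as in Lem. 1, so that $c=k+2$. Under ETH, Dominating Set has no algorithm with running time $f(k)|V|^{o(k)}$ [6]. ∎

**Proof of Thm. 2(3).** Take a finite control with counters that start at zero, can be incremented and decremented, must stay nonnegative, and have no zero tests. Deciding whether a target state is reachable is EXPSPACE-hard [12].

Given such a machine of size $\ell$, let one middlebox execute $K+1$ copies of it in sequence, each with its own counters. Reaching the target of one copy starts the next, and finishing the last copy aborts. Counters are bags, and host packets trigger increments. If the target is reachable, the network is unsafe.

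Suppose it is not. Call the intervals between reverts of the stateful middlebox *lives*. By induction, life $i$ does not finish copy $i$. Indeed, no earlier life entered that copy, so its counters are still zero. The network is therefore $K$-safe. Its size is $O(\ell K)$, and $K=\ell^{\lceil2/\varepsilon\rceil}$ gives $K\ge n^{1-\varepsilon}$ for large $\ell$. ∎

### A.2 The Analysis

**Proof of Lem. 7.** Let $k_e$ count the uses of edge $e$ so far. At each vertex, take an outgoing edge with $x_e>0$ that minimizes $k_e/x_e$. Let $t_v$ be this minimum at $v$, or 0 if $v$ has no such edge. The values $t_v$ never decrease. Hence, at all times,

$$t_vx_e\le k_e\le t_vx_e+1\qquad\text{for every edge }e\text{ with tail }v.\tag{$*$}$$

By flow conservation, the walk never gets stuck. At a vertex visited infinitely often, every outgoing support edge is taken infinitely often. Every support edge lies on a cycle of the support, so $\bot$ is visited infinitely often. Stop after the $r$-th use of the start edge. Then $(*)$ gives $t_\bot\ge r-1$, and so $k_e\ge(r-1)x_e$ for every withdrawal loop.

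Now fix a prefix. Let $\theta_1<\theta_2<\cdots$ be the distinct values of $t_v$, let $\theta_0=0$, and put $U_i=\{v:t_v\ge\theta_i\}$. The walk leaves $U_i$ at most once more often than it enters, while $x$ has equal inflow and outflow. For $i\ge2$, $(*)$ therefore gives

$$\theta_i\,\mathrm{in}(x,U_i)\le\theta_{i-1}\,\mathrm{in}(x,U_i)+N+1 .$$

The set $U_1$ contains all vertices, so $\delta_q(x,U_1)\ge0$. By $(*)$ and balance, the effect of the prefix on $q$ is

$$\sum_ek_e\delta_q(e)\ \ge\ \sum_i(\theta_i-\theta_{i-1})\,\delta_q(x,U_i)-N^2\ \ge\ -(N-1)(N+1)\beta_q-N^2\ \ge\ -2N^2\beta_q .\qquad∎$$

**Proof of Lem. 8.** Consider the basic forms that are nonnegative at $x$, and the cone of circulations at which all of them are nonnegative. This cone is pointed and contains $x$. It is defined in at most $N$ variables by constraints with integer coefficients of absolute value at most $N$.

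By Carathéodory's theorem and Cramer's rule, $x=\sum_i\lambda_iz_i$ with at most $N$ terms. Here $0<\lambda_1\le\lambda_2\le\cdots$, and each $z_i$ is an integer vector in the cone with entries at most $N^{2N}$. Each of our forms takes an integer value between 0 and $M=N^{2N+2}$ on each $z_i$.

Put $\gamma=N^2M$, so that $\Gamma=\gamma^{N+1}$, and put $\lambda_0=0$. For $i=1,2,\dots$ in turn, let $\tau=\max\{2L,\lambda_{i-1}\}$, using the current coefficients. If $\lambda_i>\gamma\tau$, multiply $\lambda_i,\lambda_{i+1},\dots$ by $\theta=\gamma\tau/\lambda_i$. Let $x'$ be the resulting vector.

Coefficients only decrease, and a changed coefficient remains at least $2L$. All final coefficients are at most $2L\gamma^N$, so $f(x')\le NM\cdot2L\gamma^N\le\Gamma L$. These facts give (1).

For (2), consider one step. It replaces $u+v$ by $u+\theta v$, where $u$ is the sum of the terms before $i$. Suppose $f(u+v)\le\beta g(u+v)$. If $g(v)=0$, the inequality persists. Otherwise $g(\theta v)\ge\gamma\tau$, while $f(u)\le NM\tau=\gamma\tau/N$. Hence

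$$f(u+\theta v)\le f(u)+\theta\beta g(u+v)\le(1/N+\beta)\,g(u+\theta v).$$

There are at most $N$ steps. ∎

**Proof of Thm. 3 (Precision).** Let $b^j$ be the abstract element after $j$ iterations, and put $r=2N^2(N+3)(J+1)+1$. We build a run in stages, one for each iteration, and stop if it aborts. We maintain that after stage $j$, every counter $q$ with $b^j_q>0$ has value at least

$$(J-j+1)\cdot2N^2\beta(b^j)_q .$$

This holds vacuously for $j=0$.

Suppose iteration $j+1$ uses a plan for $b^j$ and $p$. Follow the walk that Lem. 7 gives for this plan and $r$. Implement each start edge by reverting all stateful middleboxes, and skip the return and withdrawal edges.

Counters with $b^j_q=0$ are never read. Each other counter falls by at most $2N^2\beta(b^j)_q$, and so stays positive. Every step is therefore enabled, and the invariant is preserved for $q\ne p$.

Put $w=2b^j_p+1$. Then $\beta(b^j)_p\le\beta(b^{j+1})_p\le(N+3)w$. Since the withdrawals were skipped, counter $p$ gains at least

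$$(r-1)w-2N^2\beta(b^j)_p\ge J\cdot2N^2\beta(b^{j+1})_p ,$$

which establishes the invariant for $p$.

If the analysis raises an alarm, the counter $\mathit{err}$ becomes positive, so the run aborts. It uses at most $cJr=n^{O(c)}$ reverts. ∎

**Proof of Thm. 3 (Soundness).** Suppose that the analysis ends at $b$ with $b_{\mathit{err}}=0$, and that some unordered run without reverts aborts. We may omit from that run the steps in which hosts consume packets.

One of the $N+1$ intervals $[\Gamma^i,\Gamma^{i+1})$, for $0\le i\le N$, contains no entry of $b$. Let $L=\Gamma^i$ be its left endpoint. Call a counter $q$ *small* if $b_q<L$. All other counters are *large*, and satisfy $b_q\ge\Gamma L$.

The counter $\mathit{err}$ is small. So there is a first moment at which some small counter $p$ reaches at least $2b_p+1$. Form a closed walk consisting of the start edge, the run up to that moment, a return edge, and $2b_p+1$ withdrawals of $p$. Let $x$ count its edges.

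Along this walk, all counters start at zero and stay nonnegative. Each small counter $q$ stays at most $2b_q+N$, and no counter with $b_q=0$ is read.

Fix $U$. Every maximal stretch of edges with tails in $U$ either begins the walk or follows an edge entering $U$. Its net consumption of $q$ is at most the value of $q$ when it begins. This has two consequences:

- for small $q$, we have $-\delta_q(x,U)\le(2b_q+N)\,\mathrm{in}(x,U)$;
- for every $q$, if $\delta_q(x,U)<0$ then $\mathrm{in}(x,U)\ge1$.

Apply Lem. 8 to $x$ and $L$. By its first part, $x'$ has flow 1 on the start edge and vanishes wherever $x$ does. Its flow on the withdrawal loop of $p$ is $2b_p+1$, since this number is at most $2L$.

It remains to check that $x'$ is $\beta(b)$-balanced. If $\delta_q(x,U)\ge0$, then $\delta_q(x',U)\ge0$. Suppose $\delta_q(x,U)<0$. For small $q$, the second part of Lem. 8 gives the required inequality. For large $q$, the first part gives $\mathrm{in}(x',U)\ge1$ and $-\delta_q(x',U)\le\Gamma L\le b_q$.

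Thus $x'$ is a plan for $b$ and $p$, and $b_p<L\le\Gamma^N$. This contradicts the termination of the analysis. The running time was bounded in Sec. 4.1. ∎

**Proof of Cor. 1.** With $c\le n^\alpha$, Thm. 3 gives running time and revert bound $2^{O(n^\alpha\log n)}$. This is at most $2^{n^{\alpha'}}$ for large $n$.

For hardness, take $\kappa=\ell^d$ in Lem. 6, with an integer $d\ge\max\{6/\alpha,\,7/(1-\alpha')\}$. For large $\ell$ we then have $n^{\alpha'}\le\kappa$, and the number of stateful middleboxes is at most $\ell^6\le n^\alpha$. ∎
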